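\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amsfonts, amssymb, mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip},p}}
\newcommand{\id}{\mathrm{id}}

\title{\LARGE \bf
Weak contraction in $p = 1$ and $p = \infty$:\\ a scalar proof of the structure theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz vector field on \(\mathbb R^n\) is weakly infinitesimally contracting (WIC) in the \(1\)- or \(\infty\)-norm exactly when it has the form \(-\gamma x+\phi(x)\), with \(\phi\) being \(\gamma\)-Lipschitz in that norm.
We prove this structure theorem of Kuang and Lin directly from the definitions.
A sign vector and a coordinate vector have inner product \(\pm1\), and this reduces the theorem to a fact about real numbers: \(|\lambda+\gamma|\le\gamma\) means \(-2\gamma\le\lambda\le0\).
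One argument covers both implications and both norms, without formulas for row or column sums.
It also shows that the possible values of \(\gamma\) for such a field are precisely those that are at least half its Lipschitz constant.
\end{abstract}

\section{Introduction}

One way to keep the trajectories of \(\dot x=f(x)\) from separating is to take \(f(x)=-\gamma x+\phi(x)\), with a decay \(\gamma\) at least as large as the Lipschitz constant of \(\phi\).
Such a field is weakly infinitesimally contracting (WIC).
The structure theorem of Kuang and Lin \cite[Thm.~2]{kuang} says that in the \(1\)- and \(\infty\)-norms, every Lipschitz WIC field arises in this way.
They use it to train neural ODEs that contract by construction.
Our purpose is to simplify its proof.

\textbf{Shifting the diagonal.}
The proof in \cite{kuang} starts from explicit formulas for the two matrix norms and the two matrix measures.
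It chooses \(\gamma\) so that \(Df+\gamma I\) has a nonnegative diagonal, which makes the norm and measure formulas agree.
The other implication, credited there to \cite[Exercise~E3.8]{bullo}, is proved separately.

The same diagonal computation appears in earlier work on fixed-point iterations: see Jafarpour et al.\ \cite[Thm.~2]{jafarpour} and, for the most compact version we know, Davydov et al.\ \cite[Lem.~19(ii)]{davydov}.
For diagonally weighted \(\infty\)-norms, Deplano et al.\ \cite[Thms.~1--2]{deplano} prove both implications in the language of monotone operators.
They also give an entrywise test for each shift and observe that shifts smaller than the diagonal one can work.
In numerical analysis, the inequality \(\|A+\gamma I\|\le\gamma\) is known as the circle condition; see, e.g., \cite{spijker}.

\textbf{From matrices to scalars.}
We instead attach to each matrix a finite set of real numbers that determines its norm and its measure, and that moves by \(\gamma\) when \(\gamma I\) is added.
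This device comes from the theory of numerical ranges.
The \(\pm1\) pairing behind it is McGregor's criterion for the norm of every operator to equal its numerical radius (\cite[Thm.~3.1]{mcgregor}; \cite[Sec.~3]{kadets}).
The description of the matrix measure as the upper end of the numerical range is due to Lumer \cite{lumer}.
What we need of these ideas is proved below in a few lines; our contribution is their application to the structure theorem.

\textbf{Contributions.}
For Lipschitz vector fields on \(\mathbb R^n\) and \(p\in\{1,\infty\}\), we obtain the following.
\begin{enumerate}
    \item \textbf{A scalar proof (Theorem~\ref{thm:structure}).}
    Both implications of the structure theorem, in both norms, follow from one equivalence between inequalities for real numbers.
    \item \textbf{The least decay.}
    The same equivalence shows that a WIC field with Lipschitz constant \(L\) has a decomposition with decay \(\gamma\) if and only if \(\gamma\ge L/2\).
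    This threshold can be half the value chosen in \cite{kuang}.
\end{enumerate}

\paragraph*{Notation}
Vectors and matrices are real.
We write \(\|\cdot\|_p\) for the \(\ell_p\) norm and for the matrix norm it induces, \(e_1,\dots,e_n\) for the coordinate vectors, \(Df\) for the Jacobian of \(f\), and \(\id\) for the identity map.

\section{Background}

We use the definitions of \cite{kuang}.

\begin{definition}[Matrix measure]
\label{def:measure}
For \(A\in\mathbb R^{n\times n}\), put
\begin{align*}
    \mu_p(A)=\lim_{h\to0^+}\frac{\|I+hA\|_p-1}{h}.
\end{align*}
\end{definition}

\begin{definition}[WIC and Lipschitz constant]
\label{def:wic}
A Lipschitz map \(f:\mathbb R^n\to\mathbb R^n\) is WIC in the \(p\)-norm if \(\sup_x\mu_p(Df(x))\le0\).
Its Lipschitz constant is
\begin{align*}
    \lip{f}=\sup_x\|Df(x)\|_p<\infty.
\end{align*}
\end{definition}

Here \(x\) ranges over the points where \(f\) is differentiable; no further smoothness is assumed.\footnote{By Rademacher's theorem these points have full measure, and it is standard that \(\lip{f}\) is the least \(L\) with \(\|f(x)-f(y)\|_p\le L\|x-y\|_p\) for all \(x,y\). The proof of Theorem~\ref{thm:structure} treats one \(x\) at a time, so it applies equally if the suprema are read as essential suprema.}

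\section{Characterizing Contraction}

Fix \(p\in\{1,\infty\}\).
Let \(S=\{-1,1\}^n\) and \(E=\{\pm e_1,\dots,\pm e_n\}\), and put
\begin{align*}
    (U,V)=\begin{cases}(S,E)&\text{if }p=1,\\ (E,S)&\text{if }p=\infty.\end{cases}
\end{align*}
Then \(u^\top v=\pm1\) for all \(u\in U\) and \(v\in V\).
To a matrix \(A\in\mathbb R^{n\times n}\) we attach the finite set of quotients
\begin{align*}
    \Lambda(A)=\left\{\frac{u^\top Av}{u^\top v}:u\in U,\ v\in V\right\}.
\end{align*}

\begin{lemma}
\label{lem:scalar}
For all \(a,b\in\mathbb R\),
\begin{align}
    \|aI+bA\|_p=\max_{\lambda\in\Lambda(A)}|a+b\lambda|.
    \label{eq:scalar}
\end{align}
\end{lemma}
\begin{proof}
    The unit ball of the \(p\)-norm is the convex hull of \(V\), and \(\|y\|_p=\max_{u\in U}|u^\top y|\).
    Hence, for \(M=aI+bA\),
    \begin{align*}
        \|M\|_p=\max_{v\in V}\|Mv\|_p=\max_{u\in U,\,v\in V}|u^\top Mv|.
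    \end{align*}
    Dividing each term by \(|u^\top v|=1\) gives \eqref{eq:scalar}.
\end{proof}

\begin{theorem}[Structure theorem]
\label{thm:structure}
    Let \(p\in\{1,\infty\}\).
    A Lipschitz field \(f:\mathbb R^n\to\mathbb R^n\) is WIC in the \(p\)-norm if and only if there are a number \(\gamma\) and a Lipschitz map \(\phi\) with
    \begin{align}
        f(x)=-\gamma x+\phi(x),\qquad \lip{\phi}\le\gamma.
        \label{eq:decomposition}
    \end{align}
    In that case, the possible \(\gamma\) are exactly those with \(\gamma\ge\frac12\lip{f}\).
\end{theorem}
\begin{proof}
    Let \(A\in\mathbb R^{n\times n}\) and \(\Lambda=\Lambda(A)\).
    By \eqref{eq:scalar}, \(\|A\|_p=\max_{\lambda\in\Lambda}|\lambda|\).
    For small \(h>0\), every \(1+h\lambda\) is positive, so \eqref{eq:scalar} gives \(\|I+hA\|_p=1+h\max\Lambda\), whence \(\mu_p(A)=\max\Lambda\).
    Using \eqref{eq:scalar} once more,
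    \begin{align*}
        &\|A+\gamma I\|_p\le\gamma\\
        &\qquad\iff -2\gamma\le\lambda\le0\ \text{ for all }\lambda\in\Lambda\\
        &\qquad\iff \mu_p(A)\le0\ \text{ and }\ \|A\|_p\le2\gamma.
    \end{align*}
    Apply this to every \(A=Df(x)\).
    It says that \(\phi=f+\gamma\,\id\) satisfies \(\lip{\phi}\le\gamma\) if and only if \(f\) is WIC and \(\lip{f}\le2\gamma\).
    Since \(\lip{f}\) is finite, both assertions follow.
\end{proof}

The proof of the structure theorem is now complete.
The rest of this section records consequences.

\begin{remark}[Parameterization]
    The parameterization in \cite[Sec.~III]{kuang} uses a Lipschitz map together with a slack \(\epsilon\ge0\).
    The slack can be omitted: for \(p\in\{1,\infty\}\), the map
    \begin{align*}
        \phi\mapsto\phi-\lip{\phi}\,\id
    \end{align*}
    sends the Lipschitz maps onto the Lipschitz WIC fields.
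    Its values are WIC by Theorem~\ref{thm:structure}.
    Conversely, given a WIC field \(f\) with \(L=\lip{f}\), put \(\phi=f+\frac L2\,\id\).
    The theorem gives \(\lip{\phi}\le L/2\), and the triangle inequality gives \(\lip{\phi}\ge L/2\).
\end{remark}

\begin{remark}[Euler steps]
    For \(f\) and \(p\) as in Theorem~\ref{thm:structure} and \(h>0\), take \(\gamma=1/h\).
    The Euler step then satisfies \(\lip{\id+hf}\le1\) if and only if \(f\) is WIC and \(h\lip{f}\le2\).
\end{remark}

\subsection{Weighted norms}

The weighted statement \cite[Cor.~1]{kuang} follows, as it does there, by a change of coordinates.

\begin{corollary}
\label{cor:weighted}
    Let \(p\in\{1,\infty\}\) and let \(W\in\mathbb R^{n\times n}\) be invertible.
    A Lipschitz field \(f\) is WIC in the norm \(\|Wx\|_p\) if and only if
    \begin{align*}
        f(x)=-\gamma x+W^{-1}\phi(Wx)
    \end{align*}
    for a number \(\gamma\) and a Lipschitz map \(\phi\) with \(\lip{\phi}\le\gamma\).
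\end{corollary}
\begin{proof}
    The weighted norm induces the matrix norm \(\|WMW^{-1}\|_p\).
    The field \(g(y)=Wf(W^{-1}y)\) has \(Dg(Wx)=W\,Df(x)\,W^{-1}\).
    Thus \(f\) is WIC in the weighted norm exactly when \(g\) is WIC in the \(p\)-norm.
    Apply Theorem~\ref{thm:structure} to \(g\).
\end{proof}

\section{A Planar Example}

Take \(f(x)=Ax\) with
\begin{align*}
    A=\begin{pmatrix}\alpha&\beta\\-\beta&\alpha\end{pmatrix}.
\end{align*}
In both norms, \(\Lambda(A)=\{\alpha-\beta,\alpha+\beta\}\).
Therefore \(f\) is WIC exactly when \(|\beta|\le-\alpha\), in agreement with the eigenvalue cone of \cite[Thm.~3]{kuang}.
In that case, making the diagonal nonnegative takes \(\gamma=|\alpha|\), while the least decay is \((|\alpha|+|\beta|)/2\).
The two values coincide on the boundary of the cone and differ by a factor of two on its axis.

\section{Discussion: what makes the proof simpler?}

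\subsection{Ingredients}

The diagonal computation of \cite{kuang,jafarpour,davydov,deplano} is itself short once its inputs are granted.
To reach the full theorem from the definitions, that route needs:
\begin{enumerate}
    \item the column- and row-sum formulas for the matrix norms;
    \item the corresponding formulas for the matrix measures;
    \item a finite shift chosen from the diagonal entries of all the Jacobians;
    \item a comparison of the formulas after the shift, repeated or transposed for the second norm;
    \item a separate argument for the other implication.
\end{enumerate}

Lemma~\ref{lem:scalar} does less work than the first item.
The sum formulas are what one gets by evaluating the maximum over sign vectors in its proof, and we leave that maximum unevaluated.
Each quotient then remains linear in \(A\) and equals \(1\) at \(A=I\), so diagonal and off-diagonal entries never have to be distinguished.
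The remaining four items are replaced by a one-line evaluation of the measure and a single chain of equivalences, from which \(\gamma\) is read off.
The chain also covers the values of \(\gamma\) for which \(Df+\gamma I\) has negative diagonal entries, where the diagonal computation does not apply.

\subsection{The role of the norm}

The norm enters only through the two finite sets \(U\) and \(V\).
The proof therefore applies unchanged to any norm on \(\mathbb R^n\) whose unit ball is a polytope and whose vertices pair to \(\pm1\) with all vertices of the dual ball, which is McGregor's condition.
Some hypothesis on the norm is needed.
As noted in \cite[Rem.~21]{davydov}, a rotation gives a counterexample for \(p=2\): the planar example with \(\alpha=0\) and \(\beta=1\) has \(\mu_2(A)=0\), but \(\|A+\gamma I\|_2=\sqrt{1+\gamma^2}>\gamma\) for every \(\gamma\).

\section{Conclusion}

In the \(1\)- and \(\infty\)-norms, a field with Lipschitz constant \(L\) is WIC exactly when all the quotients of its Jacobians lie in \([-L,0]\).
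Adding \(L/2\) centers this interval at the origin.
That translation gives the decomposition of Kuang and Lin, with the least possible decay.

\end{document}
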